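\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ic}{\mathbin{\square}}

\title{Polarization Deferred: How Long Cheaper Persuasion Can Delay a Single Elite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elite that needs majority support gains from an evenly divided public. \citet{K} argues that cheaper persuasion makes a single elite divide the public faster, but his comparison holds the continuation value fixed. We determine how far the conclusion survives when the fall in costs is permanent. In his infinite-horizon model, with independent states, strictly convex costs and discount factor $\beta$, lowering every marginal cost can postpone the expected date of full polarization by $\lceil\beta^2/(1-\beta)\rceil$ periods, and never by more. Before that date the reversal can be almost complete: quadratic costs can produce a nearly even split while a cheaper technology leaves society nearly unanimous. We then allow Markov states and electorates of any size. Among smooth technologies whose marginal cost runs from zero to infinity, a cost reduction speeds polarization in every such environment if and only if the saving in marginal cost is a concave function of the original marginal cost.
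\end{abstract}

\section{Introduction}\label{sec:intro}

A government that must win a majority for each decision has reason to keep the majority thin. If its priorities change, it then has few people to convert. \citet{K} formalizes this idea and draws two conclusions about a single ruling elite. The first is that the elite only ever moves opinion toward an even split. The second is that it does so faster when persuasion is cheaper. The second conclusion is what connects the model to advances in artificial intelligence.

The formal basis for that conclusion, Claim 3 of \citet{K}, compares two cost functions against one common continuation value. The claim is correct, and it describes a discount on persuasion that lasts for one period. A new technology, however, is still there tomorrow. It lowers the cost of acting now, and it also lowers the cost of having waited. This paper asks which effect wins and by how much. We keep the original model and the original definition of a cheaper technology, and we resolve the elite's indifference in favor of the larger move.

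Our first result is an exact worst case. For every discount factor $\beta$, there is an instance of the model in which a permanent fall in all marginal costs postpones the expected date of full polarization by
\[
\left\lceil\frac{\beta^2}{1-\beta}\right\rceil
\]
periods. No instance has a longer delay. At $\beta=0.95$ the worst case is nineteen periods. A delay of at least one period is possible whatever the discount factor, the stakes, the probability of each state and the size of the initial majority.

Our second result concerns the path to full polarization. We start from the quadratic cost used in the numerical work of \citet{K}, with a patient elite that rarely disagrees with the majority. We construct a cheaper technology such that, with probability close to one and for as many periods as we like, the original technology has society almost evenly split while the cheaper one has it almost unanimous.

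Our third result identifies the cost reductions for which the original conclusion is safe. For this we let the state follow a finite Markov chain, so that the elite may receive forecasts, and we let the electorate have any size. We restrict attention to smooth costs whose marginal cost starts at zero and is unbounded. A cost reduction speeds polarization in all these environments exactly when the saving on the marginal convert is a concave function of what that convert used to cost. Proportional reductions pass this test. A technology that cuts marginal cost by a larger percentage in large campaigns than in small ones fails it, and slows polarization in some environment with independent states. This case matters because persuasion at scale is a main reason for interest in AI.

Three bodies of work are close to ours. The first is the political economy of costly change. Besides \citet{K}, whose model and polarization pull we take as given, it includes \citet{GJMT}, where the costly object is policy rather than opinion. The second is monotone comparative statics in dynamic problems \citep{Topkis,HP,Light}. \citet{DQS} show that the direction of adjustment requires very little of the cost function, and they set aside the speed of adjustment as a separate question governed by curvature. We study that question in the persuasion model. Our concavity condition is an analogue of the comparison of precautionary motives in \citet{Kimball}, and to handle the nonconcave value function we borrow the interval dominance argument of \citet{QS}. The third is the scheduling of projects with convex effort costs \citep{Lucas,GS}, to which the model reduces when the elite always opposes the majority. We are not aware of the delay bound or of the characterization in any of these literatures.

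Section~\ref{sec:model} sets up the elite's problem. Section~\ref{sec:delay} gives the examples and the bounds, Section~\ref{sec:char} gives the characterization, and Section~\ref{sec:conc} closes. All proofs are in the Appendix.

\section{The Single Elite}\label{sec:model}

Dates are $t=0,1,\dots$, and the elite discounts at $\beta\in(0,1)$. At each date it learns which of two policies it prefers, and may then pay to change public opinion. The policy with majority support is enacted, and the elite chooses if support is tied. The elite earns $H>0$ when its preferred policy is enacted.

We describe opinion by the \emph{margin}, the mass of citizens who must be converted to reach a tie. If the electorate has mass $N$ and a share $p$ supports policy 1, the margin is $N|p-\frac12|$. \citet{K} takes $N=1$. A smaller margin means more polarization, and margin zero is \emph{full polarization}. We write $x_t$ for the margin inherited at date $t$, with $x_0=x>0$.

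A date is a \emph{conflict date} if the elite prefers the policy that the initial majority opposes. Until Section~\ref{sec:char}, conflicts are independent across dates and have probability $q\in(0,1]$. The original model has $q<1$. Converting a mass $z$ within one period costs $c(z)$.

\begin{assumption}\label{ass:cost}
A \emph{technology} is a strictly increasing, strictly convex function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$. When several moves are optimal, the elite makes the largest.
\end{assumption}

\begin{definition}[Cheaper technology]
A technology $c$ is \emph{cheaper} than a technology $\tilde c$ if $\tilde c-c$ is strictly increasing.
\end{definition}

This is the cost dominance order of \citet[Definition 2.1]{K}. Throughout, a tilde marks objects that belong to the more expensive technology.

The elite never widens the margin and never moves past a tie (\citealp[Proposition 1]{K}; see also Appendix~\ref{app:prelim}). It therefore chooses $x_{t+1}\in[0,x_t]$ to minimize the expected loss
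\[
\E\sum_{t\ge0}\beta^t\Big[c(x_t-x_{t+1})+H\cdot\mathbf 1\{\text{conflict at }t,\ x_{t+1}>0\}\Big].
\]
The \emph{date of full polarization} is $\tau=\inf\{t:x_{t+1}=0\}$.

Write $(a\ic b)(x)=\min_{0\le v\le x}\{a(v)+b(x-v)\}$. The minimal loss $W$, evaluated before the current state is seen, is the unique continuous solution of
\begin{equation}\label{eq:bellman}
W=(1-q)\,G+q\min\{c,\ H+G\},\qquad G=c\ic\beta W .
\end{equation}
On a conflict date the elite either closes the margin or gives up $H$.

\begin{remark}
Claim 3 of \citet{K} compares the moves made under $c$ and $\tilde c$ when both are followed by $W$. A permanent change also replaces $W$ by $\tilde W$.
\end{remark}

The function $W$ need not be convex, but it can be built from convex pieces. Define
\begin{equation}\label{eq:Ck}
C_0=q\,c+(1-q)\,(c\ic\beta C_0),\qquad C_{k+1}=c\ic\beta C_k .
\end{equation}
The first equation has a unique continuous solution by the contraction mapping theorem. The number $C_k(x)$ is the least expected persuasion cost of a plan that ignores conflicts before date $k$ and closes the margin by the first conflict from date $k$ on. An elite that never persuades loses $M=qH/(1-\beta)$. We measure the gain from plan $k$ by
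\[
\Gamma_k(x)=\beta^kM-C_k(x).
\]

\begin{claim}[The readiness date]\label{cl:structure}
For each $x>0$ there are a nonrandom \emph{readiness date} $n=n(x)\in\{0,1,\dots,\infty\}$ and a nonrandom sequence of positive margins $x=y_0\ge y_1\ge\cdots$ with the following properties.
\begin{enumerate}
\item[(i)] $\tau$ is the first conflict date $t\ge n$, and $x_t=y_t$ for all dates $t\le\tau$.
\item[(ii)] If $n<\infty$, then $\Gamma_n(x)=\max_k\Gamma_k(x)=M-W(x)\ge0$. If $n=\infty$, the elite never moves and $\Gamma_k(x)\le0$ for all $k$.
\item[(iii)] $n(x)$ is nondecreasing in $x$.
\end{enumerate}
\end{claim}

Appendix~\ref{app:structure} gives the proof. By part (i), $\E\tau=n+(1-q)/q$. Comparing expected dates of full polarization under two technologies thus amounts to comparing readiness dates.

\section{How Far Cheaper Persuasion Can Slow Polarization}\label{sec:delay}

\subsection{The Date of Full Polarization}

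A piecewise linear example shows the mechanism. Let $\beta=0.9$, $q=1$ and $H=0.995$, so that $M=9.95$, and let the margin be ten percentage points. Under the old technology the first point converted in a period costs $0.9$ and each further point costs $1$. Plan $k$ then gains $0.9^k\times0.05$, and the elite closes the margin at date $0$. Now make the first point in each period free. Plan $k$ gains $0.9^k(\min\{k,9\}+0.95)$, which is largest at $k=9$. The elite converts one point per period and reaches full polarization nine periods later than before. The innovation has done much more for a slow campaign than for a fast one.

The same thing can happen with strictly convex costs and at all parameter values. Let
\[
\theta=\frac{q}{1-\beta(1-q)}\in(0,1]
\]
be the expected discount factor at the first conflict date.

\begin{prop}[Cheaper persuasion can delay polarization]\label{pr:lower}
Fix any $\beta$, $q$, $H$ and $x>0$, and any integer $\ell$ with
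\[
1\le\ell\le\left\lceil\frac{\theta\beta^2}{1-\beta}\right\rceil .
\]
There are technologies $c$ and $\tilde c$, with $c$ cheaper, such that $\tilde n=0$ and $n=\ell$. In particular, $\E\tau=\E\tilde\tau+\ell$. The same readiness dates arise for all technologies sufficiently close to these two, uniformly on $[0,x]$.
\end{prop}

Appendix~\ref{app:lower} gives the proof. One might expect longer delays when the original campaign is already long, since there is then more to stretch. The next proposition rules this out.

\begin{prop}[The longest possible delay]\label{pr:upper}
Fix any $\beta$, $q$, $H$ and $x>0$, and let $c$ be cheaper than $\tilde c$. If $\tilde n<\infty$, then $n<\infty$ and
\[
\E\tau-\E\tilde\tau\ =\ n-\tilde n\ \le\ \left\lceil\frac{\beta^2}{1-\beta}\right\rceil .
\]
For each $\beta$, the bound is attained by some pair of technologies whenever $q$ is close enough to $1$.
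\end{prop}

Appendix~\ref{app:upper} gives the proof. The idea is to value each plan at its own readiness date. That value, $\beta^{-k}\Gamma_k(x)$, is concave in $k$, because additional periods of preparation have diminishing returns. Under the cheaper technology it is already positive at $k=\tilde n$. After $j$ further periods, the latest period can therefore account for less than a fraction $1/j$ of it. The elite waits only if that fraction is at least $1-\beta$, so $j<1/(1-\beta)$. The exact constant comes from also using the fact that the old elite chose not to wait one more period.

For a fixed $q$, the numbers being rounded up in the two propositions differ by at most $(1-q)/q$. Hence the worst delay is asymptotic to $1/(1-\beta)$ as $\beta\to1$, for every $q$. With equally likely states, the two bounds are at most one period apart.

\subsection{The Path to Full Polarization}

Society can be deeply divided long before date $\tau$, because the elite narrows the margin as a precaution. A second kind of innovation removes the reason for this precaution. If a large campaign can be mounted at short notice, there is little need to prepare.

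\begin{claim}[An almost complete reversal]\label{cl:stall}
Let $\tilde c(z)=\kappa z^2$ with $\kappa>0$, and let $x>0$ and $H>\kappa x^2$. For every $\varepsilon\in(0,1)$ and every positive integer $T$, there are $\beta,q\in(0,1)$, a technology $c$ cheaper than $\tilde c$, and a date $t_0$ such that, with probability at least $1-\varepsilon$,
\[
\tilde x_t\le\varepsilon x\quad\text{and}\quad x_t\ge(1-\varepsilon)x\qquad\text{for all }t_0\le t\le t_0+T .
\]
\end{claim}

Appendix~\ref{app:stall} gives the proof. Taking $N=1$ and $x=\frac12$ starts society at unanimity. The elite with the expensive technology then produces an almost even split, while the elite with the cheap one leaves the consensus almost intact.

The construction relies on conflicts being rare. Apart from the wait for a conflict, the elite with the cheaper technology trails by at most about $1/(1-\beta)$ periods, at every level of polarization.

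\begin{claim}[Catching up]\label{cl:catchup}
Let $c$ be cheaper than $\tilde c$, and let both elites face the same initial margin and the same sequence of states. For every date $t$ and every conflict date $t'\ge t+1/(1-\beta)$, we have $x_{t'+1}\le\tilde x_{t+1}$.
\end{claim}

Appendix~\ref{app:catchup} gives the proof.

\section{When Cheaper Persuasion Always Speeds Polarization}\label{sec:char}

We now look for the condition that should replace cost dominance. A \emph{Markov environment} consists of $\beta\in(0,1)$, $H>0$, and a finite Markov chain, some of whose states are conflict states. The elite sees the current state before it moves. This includes independent states, persistent priorities, and advance news of a conflict. We allow every margin $x>0$, so that a given technology may be used on an electorate of any size.

\begin{definition}[Faster technology]
In a given environment, $c$ is \emph{faster} than $\tilde c$ if $x_t\le\tilde x_t$ at all dates, from every common initial margin and along every sequence of states.
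\end{definition}

Call a technology \emph{regular} if it is continuously differentiable, $c'(0)=0$, and $c'(z)\to\infty$ as $z\to\infty$. For two regular technologies, define the \emph{saving} $S$ on $[0,\infty)$ by
\[
S\big(\tilde c'(z)\big)=\tilde c'(z)-c'(z).
\]
Thus $S(u)$ is the amount saved on a marginal convert who used to cost $u$.

\begin{prop}[Concave savings]\label{pr:char}
Let $c$ and $\tilde c$ be regular, with $c$ cheaper. Then $c$ is faster than $\tilde c$ in every Markov environment if and only if $S$ is concave.
\end{prop}

Appendix~\ref{app:char} gives the proof. At an interior optimum, today's marginal cost equals the discounted expectation of tomorrow's. Today's marginal cost is thus an average of possible future marginal costs and of zero, with weight $1-\beta$ on zero. If $S$ is concave, the saving at the average is at least the average saving, so the innovation favors acting today. If $S$ is not concave, some forecast makes it favor waiting.

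A proportional reduction has linear $S$. The proposition therefore confirms the pattern that \citet{K} finds numerically by varying the coefficient of a quadratic cost. It also covers nonproportional reductions, such as $S(u)=u/(1+u)$.

Concavity requires that the absolute saving $S(u)$ never fall and that the percentage saving $S(u)/u$ never rise. The free first point in Section~\ref{sec:delay} is an extreme case of a falling absolute saving. The technology behind Claim~\ref{cl:stall} has a rising percentage saving. Any failure of this second kind can be detected without forecasts.

\begin{claim}[Savings that favor large campaigns]\label{cl:scale}
Let $c$ and $\tilde c$ be regular, with $c$ cheaper, and suppose that $c'(v)/\tilde c'(v)>c'(y)/\tilde c'(y)$ for some $0<v<y$. Then there is an environment with independent states in which, from the margin $x=v+y$, we have $x_1>\tilde x_1$ with positive probability.
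\end{claim}

Appendix~\ref{app:scale} gives the proof.

\begin{remark}
Proposition~\ref{pr:upper} does not extend to Markov environments. Suppose that date $0$ is a conflict date, and that in each period the conflict continues with probability $r\in(0,1)$ and otherwise ends for good. While the conflict lasts, the elite solves \eqref{eq:bellman} with $q=1$ and discount factor $\beta r$. Afterward it does nothing. Take the technologies that Proposition~\ref{pr:lower} provides for this problem with $\ell=1$. The expensive one polarizes society fully at date $0$. With probability $1-r$, which may be arbitrarily close to one, the cheaper one never does.
\end{remark}

\section{Conclusions}\label{sec:conc}

Majority rule determines the direction in which a single elite moves opinion. The speed depends on how the cost of persuasion varies with the size of a campaign, and a fall in every marginal cost can change the speed either way. With independent states, such a fall can postpone the expected date of full polarization by as many as $\lceil\beta^2/(1-\beta)\rceil$ periods, and no more. For regular technologies, concave savings are exactly what guarantees faster polarization in all Markov environments. Within this model, then, evidence that AI has made persuasion cheaper does not settle whether it speeds polarization. One also needs to know which campaigns it has made cheaper.

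Two questions remain open. For a fixed conflict probability, our upper and lower bounds on the delay need not coincide. And if only independent states are allowed, we show that concavity of $S$ is sufficient and that a nonincreasing $S(u)/u$ is necessary, but we do not give an exact condition. We have not studied competing elites.

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

\paragraph{Reduction to shrinking margins.}
The following argument works for any state process. Let $z_t$ be the signed margin under some strategy, with $z_0=x>0$, and put $x_t=\min_{s\le t}\max\{z_s,0\}$. If $x_{t+1}>0$, then $z_{t+1}>0$ and both paths enact the same policy at date $t$. If $x_{t+1}=0$, the new path earns $H$. Moreover $x_t-x_{t+1}\le|z_t-z_{t+1}|$, strictly at the first move on which the paths differ. Hence only paths with $x_{t+1}\in[0,x_t]$ can be optimal.

\paragraph{Three facts about a single move.}
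Let $c$ be a technology and let $F$ be continuous with $F(0)=0$. Put $G=c\ic F$, and let $g(z)$ be the smallest minimizer of $c(z-y)+F(y)$ over $y\in[0,z]$.
\begin{enumerate}
\item[(F1)] \emph{$g$ is nondecreasing.} If $z<z'$ and $g(z)>g(z')$, adding the two optimality inequalities gives $c(z-g(z))+c(z'-g(z'))\le c(z-g(z'))+c(z'-g(z))$. This contradicts strict convexity. (This is the argument of \citealp[Proposition 1]{K}.)
\item[(F2)] \emph{$c-G$ is nondecreasing.} For $z<z'$, we have $G(z')-G(z)\le c(z'-g(z))-c(z-g(z))\le c(z')-c(z)$.
\item[(F3)] \emph{If $F\le\beta c$ and $z>0$, then $g(z)>0$.} Indeed, $c(z/2)+F(z/2)<2c(z/2)\le c(z)$.
\end{enumerate}

\paragraph{Comparing increments.}
Let $\mathcal C$ be the set of continuous, convex, nondecreasing functions on $[0,\infty)$ that vanish at $0$. Write $a\preceq b$ if $b-a$ is nondecreasing. On $\mathcal C$ this implies $a\le b$. The first two parts of the next lemma are standard.

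\begin{lemma}\label{lem:conv}
Let $a,\tilde a,b,\tilde b\in\mathcal C$, with $a\preceq\tilde a$ and $b\preceq\tilde b$. Then:
\begin{enumerate}
\item[(i)] $a\ic b\in\mathcal C$, $a\ic b\preceq a$ and $a\ic b\preceq b$;
\item[(ii)] $a\ic b\preceq\tilde a\ic\tilde b$;
\item[(iii)] $(\tilde a\ic b)-(a\ic b)\le(\tilde a\ic\tilde b)-(a\ic\tilde b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $a\ic b$ is continuous, convex and nonnegative, and it vanishes at $0$. So it lies in $\mathcal C$. If $x<x'$ and $v$ is optimal at $x$, then
\[
(a\ic b)(x')-(a\ic b)(x)\le b(x'-v)-b(x-v)\le b(x')-b(x).
\]
The comparison with $a$ follows because $\ic$ is commutative.

(ii) By commutativity and transitivity it suffices to treat $\tilde a=a$. Let $h>0$, and write
\[
(a\ic b)(x)=a(u)+b(y),\qquad (a\ic\tilde b)(x+h)=a(u')+\tilde b(y'),
\]
where $u+y=x$ and $u'+y'=x+h$. We must show that $(a\ic b)(x+h)+(a\ic\tilde b)(x)$ is at most the sum of these two numbers. If $y\le y'$, use the splits $(u',y')$ and $(u,y)$, respectively. The sum changes by $(\tilde b-b)(y)-(\tilde b-b)(y')\le0$. If $y>y'$, then $u<u'-h$, and we use the splits $(u+h,y)$ and $(u'-h,y')$. The sum changes by $[a(u+h)-a(u)]-[a(u')-a(u'-h)]\le0$.

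(iii) Write $(\tilde a\ic\tilde b)(x)=\tilde a(u)+\tilde b(x-u)$ and $(a\ic b)(x)=a(v)+b(x-v)$. We must show that $(\tilde a\ic b)(x)+(a\ic\tilde b)(x)$ is at most their sum. If $v\le u$, use the moves $v$ and $u$, respectively. The sum changes by $(\tilde a-a)(v)-(\tilde a-a)(u)\le0$. If $v>u$, use $u$ and $v$. The sum changes by $(\tilde b-b)(x-v)-(\tilde b-b)(x-u)\le0$.
\end{proof}

\begin{lemma}\label{lem:plans}
Let $c$ be cheaper than $\tilde c$. For all $k\ge0$ and $x>0$:
\begin{enumerate}
\item[(i)] $C_k\in\mathcal C$ and $C_{k+1}\preceq C_k\preceq c$, and likewise under $\tilde c$;
\item[(ii)] $C_k\preceq\tilde C_k$, $\ C_k(x)<\tilde C_k(x)$, and $(\tilde c\ic\beta C_k)(x)<\tilde C_{k+1}(x)$;
\item[(iii)] the sequence $f(k)=\beta^{-k}\Gamma_k(x)$ is nondecreasing and concave.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating the first equation in \eqref{eq:Ck} from the zero function gives locally uniform convergence to $C_0$. By Lemma~\ref{lem:conv}(i)--(ii), $C_0\in\mathcal C$ and $C_0\preceq\tilde C_0$. The same then holds for every $k$ by induction. Lemma~\ref{lem:conv}(i) also gives $C_{k+1}\preceq\beta C_k\preceq C_k$ and $C_0=qc+(1-q)C_1\preceq c$.

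For the strict inequalities, note that $\tilde C_0-C_0\ge q(\tilde c-c)>0$ on $(0,\infty)$. Suppose $C_k<\tilde C_k$ on $(0,\infty)$. By (F3), $\tilde C_{k+1}(x)=\tilde c(x-y)+\beta\tilde C_k(y)$ for some $y>0$. Hence $\tilde C_{k+1}(x)>(\tilde c\ic\beta C_k)(x)\ge C_{k+1}(x)$.

For (iii), let $D_k=\beta^{-k}C_k$. Then $f(k)=M-D_k(x)$ and $D_{k+1}=(\beta^{-k-1}c)\ic D_k$, so
\[
f(k+1)-f(k)=\max_{0\le v\le x}\big\{D_k(x)-D_k(x-v)-\beta^{-k-1}c(v)\big\}\ \ge0 .
\]
Since $D_{k+1}\preceq D_k$ by Lemma~\ref{lem:conv}(i), the maximand is nonincreasing in $k$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:structure}}\label{app:structure}

\paragraph{Step 1 (The path).}
Apply (F1)--(F3) with $F=\beta W$, noting that $W\le c$. By (F2), the set $J=\{z:c(z)\le H+G(z)\}$ is an interval containing $0$. The elite closes the margin $z$ on a conflict date if $z\in J$. In every other case it moves to $g(z)$, which is positive when $z$ is, by (F3). Let $y_{t+1}=g(y_t)$ and $n=\inf\{t:y_t\in J\}$. This gives (i), and (F1) gives (iii).

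\paragraph{Step 2 (No plan beats $W$).}
Never moving is feasible, so $W\le M$. By \eqref{eq:bellman}, $W\le qc+(1-q)(c\ic\beta W)$. Iterating this monotone contraction gives $W\le C_0$. Also $W\le(1-\beta)M+c\ic\beta W$, so by induction $W\le(1-\beta^k)M+C_k$. That is, $\Gamma_k\le M-W$ for all $k$.

\paragraph{Step 3 (Plan $n$ attains $W$).}
Outside $J$ we have $W=(1-\beta)M+G$. Hence, for every finite $s\le n$,
\begin{equation}\label{eq:path}
M-W(x)=\beta^s\big[M-W(y_s)\big]-\sum_{t<s}\beta^tc(y_t-y_{t+1}).
\end{equation}
By \eqref{eq:Ck}, for any $x=z_0\ge\dots\ge z_s\ge0$ and any $j\ge0$,
\begin{equation}\label{eq:concat}
\Gamma_{s+j}(x)\ge\beta^s\Gamma_j(z_s)-\sum_{t<s}\beta^tc(z_t-z_{t+1}).
\end{equation}
If $n=\infty$, let $s\to\infty$ in \eqref{eq:path}. Since $W\le M$, all moves are zero and $W(x)=M$. If $n<\infty$, then $[0,y_n]\subseteq J$. On this interval $W$ solves the equation that defines $C_0$, so $M-W(y_n)=\Gamma_0(y_n)$. Now \eqref{eq:path} and \eqref{eq:concat} give $\Gamma_n(x)\ge M-W(x)$. Together with Step 2, this proves (ii). \qed

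\subsection{Proof of Proposition~\ref{pr:lower}}\label{app:lower}

Let $\rho=\beta(1-q)$, so that $\theta=q/(1-\rho)$, and let $a=\beta\theta<1$. The assumption on $\ell$ says that
\[
\ell<1+\frac{\theta\beta^2}{1-\beta}=\frac1{1-\beta}-\frac{\beta}{1-\rho}.
\]
We can therefore choose $b>\beta/(1-\rho)$ with $\ell+b<1/(1-\beta)<\ell+1+b$. The sequence $\beta^k(k+b)$ rises from $k-1$ to $k$ when $k+b<1/(1-\beta)$, and falls when the reverse inequality holds. It thus increases strictly up to $k=\ell$ and decreases strictly afterward.

For $\varepsilon\in(0,x)$, consider first the piecewise linear costs
\[
c^\circ(z)=(z-\varepsilon)^+,\qquad\tilde c^\circ(z)=(z-\varepsilon)^++a\min\{z,\varepsilon\}.
\]
Both lie in $\mathcal C$, and \eqref{eq:Ck} makes sense for them. Define the gains $\Gamma_k^\circ$ and $\tilde\Gamma_k^\circ$ with $M$ replaced by
\[
M^\circ=\theta\Big[x+\varepsilon\Big(b-\frac1{1-\rho}\Big)\Big].
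\]

\paragraph{Step 1 (The expensive technology).}
The slopes of $\tilde c^\circ$ lie in $[a,1]$. Hence $\tilde c^\circ\ic h=h$ for every $a$-Lipschitz function $h$, and in particular for $h=\beta^j\theta\tilde c^\circ$ with $j\ge1$. Since $q+\rho\theta=\theta$, the solution of \eqref{eq:Ck} is $\tilde C_k^\circ=\beta^k\theta\tilde c^\circ$. Using $\tilde c^\circ(x)=x-(1-a)\varepsilon$ and $\frac1{1-\rho}-1+a=\frac{\beta}{1-\rho}$, we get
\[
\tilde\Gamma_k^\circ(x)=\beta^k\theta\varepsilon\Big(b-\frac{\beta}{1-\rho}\Big).
\]
This is positive and strictly decreasing in $k$. In particular $M^\circ>0$.

\paragraph{Step 2 (The cheap technology).}
If $h$ is nondecreasing and $1$-Lipschitz, then $(c^\circ\ic h)(z)=h((z-\varepsilon)^+)$. Substituting into \eqref{eq:Ck} verifies that
\[
C_k^\circ(z)=\beta^k\sum_{t\ge0}q\rho^t\big(z-(t+k+1)\varepsilon\big)^+ .
\]
Since $\sum_tq\rho^t=\theta$ and $\sum_tq\rho^t(t+1)=\theta/(1-\rho)$,
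\[
\Gamma_k^\circ(x)=\beta^k\varepsilon\big[\theta(k+b)-r_k\big],\qquad r_k=\sum_{t\ge0}q\rho^t\Big(t+k+1-\frac x\varepsilon\Big)^+ .
\]
Every $r_k$ is nonnegative, and $r_\ell\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that
\[
\beta^\ell\big[\theta(\ell+b)-r_\ell\big]>\theta\max_{k\ne\ell}\beta^k(k+b).
\]
Then $\Gamma_\ell^\circ(x)$ is positive and strictly exceeds $\sup_{k\neq\ell}\Gamma_k^\circ(x)$.

\paragraph{Step 3 (Perturbation and scaling).}
By \eqref{eq:Ck}, changing a cost function by at most $\gamma$ on $[0,x]$ changes each $C_k(x)$ by at most $\gamma/(1-\beta)$. After any small enough change, plan $0$ in Step 1 and plan $\ell$ in Step 2 therefore keep a positive gain and remain the unique maximizers. For small $\eta>0$, let
\[
c(z)=\frac M{M^\circ}\big[c^\circ(z)+\eta z^2\big],\qquad\tilde c(z)=\frac M{M^\circ}\big[\tilde c^\circ(z)+2\eta z^2\big].
\]
These are technologies, and $c$ is cheaper. Scaling the costs by $M/M^\circ$ and restoring $M$ multiplies all gains by the same positive number. Claim~\ref{cl:structure}(ii) now gives $\tilde n=0$ and $n=\ell$, for this pair and for all nearby pairs. \qed

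\subsection{Proof of Proposition~\ref{pr:upper}}\label{app:upper}

Let $m=\tilde n$. Functions written without an argument are evaluated at $x$. By Claim~\ref{cl:structure}, $\tilde\Gamma_m\ge0$ and $\tilde\Gamma_{m+1}\le\tilde\Gamma_m$. By Lemma~\ref{lem:plans}(ii), $\Gamma_m>\tilde\Gamma_m\ge0$, so $n<\infty$. Define
\[
e=(\tilde c\ic\beta C_m)-C_{m+1}.
\]

\paragraph{Step 1 ($e<\tilde C_m-C_m$).}
Suppose $m\ge1$. Since $\beta C_m\preceq\beta C_{m-1}$, Lemma~\ref{lem:conv}(iii) and Lemma~\ref{lem:plans}(ii) give
\[
e\le(\tilde c\ic\beta C_{m-1})-C_m<\tilde C_m-C_m .
\]
Suppose $m=0$, and let $d=\tilde c-c$. By (F3), some $v<x$ attains the minimum in $(c\ic\beta C_0)(x)$. Hence $e\le d(v)<d(x)$. Also $e\le\tilde C_1-C_1$. Therefore
\[
\tilde C_0-C_0=q\,d(x)+(1-q)(\tilde C_1-C_1)>e .
\]

\paragraph{Step 2 (The value of one more period).}
Since $C_m\preceq\tilde C_m$,
\begin{align*}
\beta C_m-(\tilde c\ic\beta C_m)
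&=\max_{0\le v\le x}\big\{\beta[C_m(x)-C_m(x-v)]-\tilde c(v)\big\}\\
&\le\max_{0\le v\le x}\big\{\beta[\tilde C_m(x)-\tilde C_m(x-v)]-\tilde c(v)\big\}\\
&=\beta\tilde C_m-\tilde C_{m+1}\ =\ \tilde\Gamma_{m+1}-\beta\tilde\Gamma_m\ \le\ \tilde\Gamma_m .
\end{align*}
Adding $e$ and using Step 1,
\[
\Gamma_{m+1}-\beta\Gamma_m=\beta C_m-C_{m+1}<\tilde\Gamma_m+\tilde C_m-C_m=\Gamma_m .
\]
In terms of $f(k)=\beta^{-k}\Gamma_k$, this reads
\begin{equation}\label{eq:head}
\beta\big[f(m+1)-f(m)\big]<f(m).
\end{equation}

\paragraph{Step 3 (Concavity).}
Suppose $n\ge1$, and let $\delta=f(n)-f(n-1)\ge0$. The inequality $\Gamma_n\ge\Gamma_{n-1}$ is equivalent to $f(n)\le\delta/(1-\beta)$. By Lemma~\ref{lem:plans}(iii), every earlier increment of $f$ is at least $\delta$. Hence
\begin{equation}\label{eq:concave}
f(k)\le\Big[\frac1{1-\beta}-(n-k)\Big]\delta\qquad\text{for all }k<n .
\end{equation}
If $n\le m$ the bound holds. If $n>m$, then \eqref{eq:head} and \eqref{eq:concave} give
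\[
\beta\delta<f(m)\le\Big[\frac1{1-\beta}-(n-m)\Big]\delta .
\]
This forces $\delta>0$ and
\[
n-m<\frac1{1-\beta}-\beta=1+\frac{\beta^2}{1-\beta}.
\]
As $n-m$ is an integer, it is at most $\lceil\beta^2/(1-\beta)\rceil$.

\paragraph{Step 4 (Attainment).}
As $q\uparrow1$ we have $\theta\uparrow1$, and the ceiling function is left-continuous. For $q$ close enough to $1$, Proposition~\ref{pr:lower} therefore allows $\ell=\lceil\beta^2/(1-\beta)\rceil$. \qed

\subsection{Proof of Claim~\ref{cl:stall}}\label{app:stall}

For $\eta>0$, define $c$ by $c(0)=0$ and $c'(z)=2\kappa\eta z/(\eta+z)$. This is a technology, and it is cheaper than $\tilde c$. Because $H>\tilde c(x)$, both elites close any margin in $[0,x]$ at a conflict. Hence $W=C_0$ and $\tilde W=\tilde C_0$ on $[0,x]$.

Substitution in \eqref{eq:Ck} shows that $\beta\tilde C_0(z)=u\kappa z^2$, where $u>0$ solves $u^2+(1-\beta)u=\beta q$. On a date without conflict the elite with $\tilde c$ moves from $z$ to $z/(1+u)$.

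By Lemma~\ref{lem:plans}(i), $C_0\preceq c$, so $C_0$ is $2\kappa\eta$-Lipschitz. On a date without conflict, a positive optimal move $v$ under $c$ must satisfy $c'(v)\le2\beta\kappa\eta$, since otherwise a slightly smaller move would be better. Thus $v\le\eta\beta/(1-\beta)$. If no conflict occurs before date $t$, then
\[
\tilde x_t=\frac{x}{(1+u)^t},\qquad x_t\ge x-\frac{t\eta\beta}{1-\beta}.
\]

Set $\beta=1-q$ and $t_0=\lceil\log(1/\varepsilon)/\log(1+u)\rceil$. As $q\to0$ we have $u/\sqrt q\to1$, and so $q(t_0+T)\to0$. Fix $q$ with $q(t_0+T)\le\varepsilon$. With probability at least $1-\varepsilon$, no conflict occurs before date $t_0+T$. Finally, choose $\eta$ with $(t_0+T)\eta\beta/(1-\beta)\le\varepsilon x$. \qed

\subsection{Proof of Claim~\ref{cl:catchup}}\label{app:catchup}

If $\tilde n=\infty$, then $\tilde x_{t+1}=x$. If $n\le t'$, then $x_{t'+1}=0$. The claim holds in both cases, so assume neither. Put $s=t+1$ and $s'=t'+1\le n$. By Step 3 of Appendix~\ref{app:upper}, $\tilde n>n-1/(1-\beta)\ge s$. Hence $\tilde x_{t+1}=\tilde y_s$ and $x_{t'+1}=y_{s'}$.

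Suppose that $y_{s'}>\tilde y_s$, and let $j=n(\tilde y_s)$. By Claim~\ref{cl:structure}(iii), $j\le n(y_{s'})=n-s'$. By Claim~\ref{cl:structure}(ii) and Lemma~\ref{lem:plans}(ii),
\[
\Gamma_j(\tilde y_s)\ge\Gamma_{\tilde n-s}(\tilde y_s)>\tilde\Gamma_{\tilde n-s}(\tilde y_s)=M-\tilde W(\tilde y_s).
\]
Apply \eqref{eq:concat} to the path $\tilde y_0,\dots,\tilde y_s$. Using $c\le\tilde c$, and then \eqref{eq:path} under $\tilde c$, we obtain
\[
\Gamma_{s+j}(x)>M-\tilde W(x)\ge0 .
\]
But $n-(s+j)\ge s'-s\ge1/(1-\beta)$, so \eqref{eq:concave} gives $f(s+j)\le0$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{pr:char}}\label{app:char}

Let $\psi(u)=u-S(u)$, so that $c'=\psi\circ\tilde c'$. The function $\psi$ is continuous and increasing, with $0\le\psi(u)\le u$. It is convex exactly when $S$ is concave.

Let $P$ be the transition matrix of the chain. The minimal losses $L_\omega$ in the states $\omega$ solve
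\begin{equation}\label{eq:markov}
F_\omega=\beta\sum_{\omega'}P(\omega,\omega')L_{\omega'},\qquad
L_\omega=\begin{cases}\min\{c,\ H+c\ic F_\omega\}&\text{if $\omega$ is a conflict state},\\ c\ic F_\omega&\text{otherwise.}\end{cases}
\end{equation}
In Steps 1--4 we assume that $\psi$ is convex. Its slopes then lie in $[0,1]$, because a slope above $1$ would give $\psi(u)>u$ for large $u$.

\paragraph{Step 1 (A class of pairs).}
Fix $X>0$. Let $\mathcal R$ be the set of pairs $(F,\tilde F)$ of nondecreasing, $\tilde c'(X)$-Lipschitz functions on $[0,X]$ that vanish at $0$ and satisfy $F'\ge\psi(\tilde F')$ almost everywhere. The last condition is equivalent to
\[
\frac{F(z')-F(z)}{z'-z}\ge\psi\Big(\frac{\tilde F(z')-\tilde F(z)}{z'-z}\Big)\qquad\text{for all }z<z',
\]
by Jensen's inequality in one direction and differentiation in the other. Hence $\mathcal R$ is closed under uniform limits. It is also convex and contains $(0,0)$. So if every pair $(L_\omega,\tilde L_\omega)$ lies in $\mathcal R$, then so does every pair $(F_\omega,\tilde F_\omega)$.

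\paragraph{Step 2 (Moves without a conflict).}
Let $(F,\tilde F)\in\mathcal R$ and $x\le X$. Put $\Phi(y)=c(x-y)+F(y)$ on $[0,x]$, with smallest minimizer $g(x)$. Define $\tilde\Phi$ and $\tilde g(x)$ likewise. Let $\alpha(y)$ be the right derivative of $\psi$ at $\tilde c'(x-y)$. It lies in $[0,1]$ and is nonincreasing in $y$. By convexity of $\psi$, for almost every $y$,
\[
\Phi'(y)\ge\psi\big(\tilde F'(y)\big)-\psi\big(\tilde c'(x-y)\big)\ge\alpha(y)\,\tilde\Phi'(y).
\]
Fix $z\in(\tilde g(x),x]$. For $\lambda\in(0,1)$, the set $I_\lambda=\{y\in[\tilde g(x),z]:\alpha(y)>\lambda\}$ is either empty or an interval with left endpoint $\tilde g(x)$. Since $\tilde g(x)$ minimizes $\tilde\Phi$, we have $\int_{I_\lambda}\tilde\Phi'\ge0$. By Fubini's theorem,
\[
\Phi(z)-\Phi(\tilde g(x))\ge\int_{\tilde g(x)}^z\alpha\,\tilde\Phi'=\int_0^1\Big(\int_{I_\lambda}\tilde\Phi'\Big)d\lambda\ge0 .
\]
Therefore $g(x)\le\tilde g(x)$. This step is the interval dominance argument of \citet{QS}.

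\paragraph{Step 3 (Marginal losses, and moves in a conflict).}
Let $G=c\ic F$. For all $x,z\in[0,X]$,
\[
G(z)\le c\big(|z-g(x)|\big)+F(g(x)),
\]
with equality at $z=x$. For $z\ge g(x)$ the inequality holds by feasibility, and for $z<g(x)$ it holds because $G(z)\le F(z)\le F(g(x))$. The right side is $c'(X)$-Lipschitz in $z$, and it is differentiable because $c'(0)=0$. Hence $G$ is $c'(X)$-Lipschitz, and $G'(x)=c'(x-g(x))$ almost everywhere. The same holds under $\tilde c$. By Step 2,
\[
G'(x)\ge c'(x-\tilde g(x))=\psi\big(\tilde G'(x)\big)\quad\text{a.e.},
\]
so $(G,\tilde G)\in\mathcal R$.

Since $\tilde G'\le\tilde c'$ and the slopes of $\psi$ are at most $1$,
\[
c'-G'\le\psi(\tilde c')-\psi(\tilde G')\le\tilde c'-\tilde G'\quad\text{a.e.}
\]
Integrating gives $c-G\le\tilde c-\tilde G$. In a conflict state the elite closes the margin exactly when $c-G\le H$. So whenever it closes under $\tilde c$, it closes under $c$. With Step 2, this shows that the moves $v(x)$ and $\tilde v(x)$ in a conflict state satisfy $v(x)\ge\tilde v(x)$.

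By (F2), the margins at which the elite closes form an interval starting at $0$. The function $L=\min\{c,H+G\}$ equals $c$ on this interval and $H+G$ beyond it, so $L'=c'(v)$ almost everywhere. Thus $L'\ge c'(\tilde v)=\psi(\tilde L')$ almost everywhere, and $(L,\tilde L)\in\mathcal R$.

\paragraph{Step 4 (Sufficiency).}
Iterate the contraction \eqref{eq:markov} from zero under both technologies. By Steps 1 and 3, all pairs of iterates lie in $\mathcal R$, and so do their limits. Applying Steps 2 and 3 to the limits shows that, in every state and at every margin, the next margin is weakly smaller under $c$. By (F1) and (F2), the next margin is nondecreasing in the current one. Induction on $t$ gives $x_t\le\tilde x_t$. Since $X$ was arbitrary, $c$ is faster.

\paragraph{Step 5 (Necessity).}
Suppose that $\psi$ is not convex. Then there are $u_1,u_2\ge0$ and $\lambda\in(0,1)$ with
\begin{equation}\label{eq:nonconvex}
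\psi\big(\lambda u_1+(1-\lambda)u_2\big)>\lambda\psi(u_1)+(1-\lambda)\psi(u_2).
\end{equation}
The map $\tilde c'$ is a homeomorphism of $[0,\infty)$, and positive pairs with rational ratio are dense. By continuity we may therefore assume that $u_1=\tilde c'(y/i)$ and $u_2=\tilde c'(y/j)$ for some $y>0$ and positive integers $i,j$. Define $v^*>0$ by $\tilde c'(v^*)=\lambda u_1+(1-\lambda)u_2$. Let $x=y+v^*$ and $H>\tilde c(x)$.

Consider an environment with exactly one conflict. It falls on date $i$ with probability $\lambda$ and on date $j$ otherwise, and the elite learns which at the start of date $1$. This is a finite Markov chain, with an initial state, countdown states and an absorbing state. Under either technology the elite closes the margin by the conflict date. If it leaves margin $z$ at date $0$ and the conflict falls on date $i$, its later cost under $c$ is
\[
\min\Big\{\sum_{t=1}^i\beta^tc(v_t):\ v_t\ge0,\ \sum_{t=1}^iv_t=z\Big\}.
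\]
As $\beta\to1$ this converges to $i\,c(z/i)$, uniformly on $[0,x]$. The loss from the date-$0$ move $v$ thus converges uniformly to the strictly convex function
\[
c(v)+\lambda\,i\,c\Big(\frac{x-v}i\Big)+(1-\lambda)\,j\,c\Big(\frac{x-v}j\Big),
\]
and likewise under $\tilde c$. Under $\tilde c$ the derivative at $v^*$ is zero, so $v^*$ is the minimizer. Under $c$ the derivative at $v^*$ is positive by \eqref{eq:nonconvex}, so the minimizer is strictly smaller. The optimal moves converge to these unique minimizers. For $\beta$ close to $1$ we therefore have $x_1>\tilde x_1$, and $c$ is not faster. \qed

\subsection{Proof of Claim~\ref{cl:scale}}\label{app:scale}

Let $\beta=\tilde c'(v)/\tilde c'(y)\in(0,1)$ and $H>\tilde c(x)$. By \eqref{eq:bellman}, $qc\le W\le c$ on $[0,x]$. As $q\to1$, the loss from a move $z$ on a date without conflict therefore converges uniformly to the strictly convex function $c(z)+\beta c(x-z)$, and likewise under $\tilde c$. Under $\tilde c$ the minimizer of the limit is $v$. Under $c$ the derivative at $v$ is $c'(v)-\beta c'(y)>0$, so the minimizer is strictly smaller. For $q<1$ close to $1$, it follows that $x_1>\tilde x_1$ whenever date $0$ is not a conflict date. \qed

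\end{document}
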